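# A Multiplier-Free Proof of the Optimized-Delay Formula for Multi-Transmitter Coded Caching with Fixed Sub-Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work revisits the main theorem of Lampiris, Serbetci, Spyropoulos, Caire and Elia on popularity-aware placement at multiple transmitters. For a fixed feasible segmentation of the library, that theorem gives the expected delay of their scheme, minimized over real-valued cache redundancies. The original proof uses the Karush–Kuhn–Tucker (KKT) conditions. We obtain both the delay and the optimal allocation from one chain of three inequalities, with no derivatives or multipliers. The argument covers every feasible instance. It gives the original formula whenever that formula is valid, and corrects one term when the number of transmitters, rather than the number of users, limits a redundancy.

## I. Introduction

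Coded caching, introduced by Maddah-Ali and Niesen [1], allows one transmission to serve many receivers, each of which uses its cache to remove the content meant for the others. Suppose that $K$ receivers each store a fraction $\gamma$ of the library, and that the file size permits only $\Lambda$ different caches. Lampiris and Elia [2] showed that storing each file at $L\le K/\Lambda$ transmitters achieves the delay
$$\frac{K(1-\gamma)}{L(1+\Lambda\gamma)}.$$

*File popularity and transmitter-side redundancy.* The work in [3] divides the library into sub-libraries and gives each its own redundancy. Its main formula [3, Theorem 1] expresses the smallest expected delay for a given segmentation. The formula involves three groups of sub-libraries: those whose optimal redundancy is at its lower limit, those at their upper limit, and those strictly in between. The proof checks convexity through the Hessian, applies the KKT conditions, and eliminates the multiplier of the cache constraint.

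*Square-root allocations, and the problem of limits.* The same minimization has a long history in stratified sampling. Without individual limits, its solution is the square-root rule of Tschuprow [4] and Neyman [5], which Stuart [6] derived from the Cauchy–Schwarz inequality. The rule also appears in peer-to-peer replication [7], and a closely related three-group formula appears in multi-level coded caching [8, Theorem 3].

With lower and upper limits, the square-root allocation may be infeasible, so the Cauchy–Schwarz bound need not be attained. The works [9] and [10, Theorem 3.1], which are the closest to our problem, treat this case through the KKT conditions. One can also use a single multiplier and search for its value [11], [12, Section 3]. For the integer version, which is a different problem, Wright [13] gives an elementary method.

### Current contribution: Closing the Cauchy–Schwarz bound with one small step

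We start from an optimal allocation and look only at the sub-libraries strictly between their limits. The square-root allocation of the cache available to them is at least as good, by Cauchy–Schwarz. It cannot be strictly better, since a small step towards it would then be feasible and would reduce the delay.

- The argument gives the delay and the allocation together, and uses no lemma of [3].
- It does not require finding the three groups, or deciding beforehand whether the cache constraint is tight.
- It applies to both kinds of upper limit in the model. The formula printed in [3] accounts for only one of them (Remark 1).

Both ingredients are classical. One is Stuart's use of Cauchy–Schwarz. The other is the segment argument by which a local minimum of a convex problem is global [14, Section 4.2.2]. Our contribution is the short proof obtained by combining them, and we claim no novelty for the allocation rule.

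*Paper outline.* Sections II and III recall the model and the problem. Section IV contains the whole proof and compares it with earlier ones. Section V gives two consequences, and Section VI works out an example. All references to [3] concern its arXiv version of March 2021.

## II. System Model & Notation

A set of $K_T$ transmitters serves $K$ receivers from a library of $N$ files. Each transmitter stores a fraction $\gamma_T\in[1/K_T,1]$ of the library, and $L\triangleq K_T\gamma_T\ge1$. Each receiver stores a fraction $\gamma$ and holds one of $\Lambda$ different caches. We assume $\gamma<1$, since otherwise the delay does not depend on the redundancies.

File $n$ is requested with probability $p_n>0$. In [3] these probabilities follow the Zipf law $p_n\propto n^{-\alpha}$, but our proof needs only their positivity.

*Notation.* We write
$$c\triangleq\frac{K(1-\gamma)}{1+\Lambda\gamma}>0,\qquad I\triangleq\{2,\dots,Q\},$$
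where $Q$ is the number of sub-libraries.

## III. Caching and Delivery Policies & Main Problem

### A. Caching and delivery policies

A segmentation is an integer vector $\mathbf n$ with $0\le n_1<n_2<\dots<n_Q=N$. The first $n_1$ files are stored once and broadcast in full, which takes time $n_1$. For $q\in I$, sub-library $q$ consists of files $n_{q-1}+1,\dots,n_q$. Its size, its probability and its largest permitted redundancy are
$$m_q\triangleq n_q-n_{q-1},\qquad \pi_q\triangleq\sum_{n=n_{q-1}+1}^{n_q}p_n,\qquad U_q\triangleq\min\Big\{K_T,\frac{K\pi_q}{\Lambda}\Big\}.$$
Sub-libraries are served one after another. In the model of [3], sub-library $q$ with redundancy $L_q$ contributes $c\pi_q/L_q$ to the expected delay.

### B. Main optimization problem

Theorem 1 of [3] concerns the following problem, in which the redundancies are real numbers.

**Problem 1.** For fixed $Q$ and $\mathbf n$, find
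$$T^\star(Q,\mathbf n)\triangleq\min_{\mathbf L}\ \Big(n_1+c\sum_{q\in I}\frac{\pi_q}{L_q}\Big)\tag{1}$$
subject to
$$n_1+\sum_{q\in I}m_qL_q\le LN,\tag{2}$$
$$1\le L_q\le U_q,\qquad q\in I.\tag{3}$$

Since $L\ge1$, the all-ones vector satisfies (2). The problem is therefore feasible exactly when $U_q\ge1$ for all $q\in I$. In that case a minimizer exists, because the objective is continuous and the feasible set is compact.

## IV. Optimizing the Cache Redundancies

### A. A step towards the square-root allocation

Besides Cauchy–Schwarz, we use only the strict convexity of $1/x$. Explicitly, for $x,y>0$, $0<\varepsilon<1$ and $z=(1-\varepsilon)x+\varepsilon y$,
$$\frac{1-\varepsilon}{x}+\frac{\varepsilon}{y}-\frac1z=\frac{\varepsilon(1-\varepsilon)(x-y)^2}{xyz}\ge0,\tag{4}$$
with equality only if $x=y$.

Let $\mathbf L^\star$ be a minimizer, and let $A\subseteq I$ be nonempty. Define
$$R\triangleq LN-n_1-\sum_{q\in I\setminus A}m_qL_q^\star,\qquad S\triangleq\sum_{q\in A}\sqrt{\pi_qm_q},\qquad D\triangleq\sum_{q\in A}\frac{\pi_q}{L_q^\star}.$$
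Here $R$ is the cache left for $A$, and (2) gives $0<\sum_{q\in A}m_qL^\star_q\le R$. The square-root allocation of this cache is
$$y_q\triangleq\frac RS\sqrt{\frac{\pi_q}{m_q}},\qquad\text{for which}\qquad\sum_{q\in A}m_qy_q=R,\qquad\sum_{q\in A}\frac{\pi_q}{y_q}=\frac{S^2}{R}.\tag{5}$$
We do not assume that the $y_q$ satisfy (3).

**Lemma 1.** *Suppose that, for some $\varepsilon\in(0,1)$, the number $z_q\triangleq(1-\varepsilon)L_q^\star+\varepsilon y_q$ lies in $[1,U_q]$ for every $q\in A$. Then $D=S^2/R$, and $L^\star_q=y_q$ for all $q\in A$.*

*Proof.* By Cauchy–Schwarz,
$$S^2\le\Big(\sum_{q\in A}\frac{\pi_q}{L^\star_q}\Big)\Big(\sum_{q\in A}m_qL^\star_q\Big)\le DR.\tag{6}$$
Replacing $L_q^\star$ by $z_q$ on $A$ gives a feasible vector, since $\sum_{q\in A}m_qz_q\le R$. Using in turn the optimality of $\mathbf L^\star$, then (4) and (5), and then (6), we get
$$D\ \le\ \sum_{q\in A}\frac{\pi_q}{z_q}\ \le\ (1-\varepsilon)D+\varepsilon\frac{S^2}{R}\ \le\ D.\tag{7}$$
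All three inequalities are thus equalities. The third gives $D=S^2/R$, and the second gives $L_q^\star=y_q$ for all $q\in A$. ∎

### B. The optimized delay

**Theorem 1.** *Fix $Q$ and $\mathbf n$ with $U_q\ge1$ for all $q\in I$. Then Problem 1 has a unique minimizer $\mathbf L^\star$. Partition $I$ into*
$$\phi\triangleq\{q:L^\star_q=1\},\qquad\psi\triangleq\{q:L^\star_q=U_q>1\},\qquad\chi\triangleq\{q:1<L^\star_q<U_q\},$$
*and let $\Phi_S\triangleq\sum_{q\in\phi}m_q$ and $\Psi_S\triangleq\sum_{q\in\psi}m_qU_q$. Then*
$$T^\star(Q,\mathbf n)=n_1+c\sum_{q\in\phi}\pi_q+c\sum_{q\in\psi}\frac{\pi_q}{U_q}+c\,\frac{\big(\sum_{q\in\chi}\sqrt{\pi_qm_q}\big)^2}{LN-n_1-\Phi_S-\Psi_S},\tag{8}$$
*where the last term is omitted if $\chi=\emptyset$, and*
$$L^\star_q=\sqrt{\frac{\pi_q}{m_q}}\;\frac{LN-n_1-\Phi_S-\Psi_S}{\sum_{r\in\chi}\sqrt{\pi_rm_r}},\qquad q\in\chi.\tag{9}$$
*If $K\pi_q\le\Lambda K_T$ for all $q\in\psi$, then the third term of (8) equals*
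$$|\psi|\,\frac{\Lambda(1-\gamma)}{1+\Lambda\gamma}.\tag{10}$$

*Proof.* The midpoint of two distinct minimizers would be feasible and, by (4), strictly better. Hence the minimizer is unique.

The indices in $\phi$ and $\psi$ contribute the second and third terms of (8). If $\chi\ne\emptyset$, take $A=\chi$, so that $R=LN-n_1-\Phi_S-\Psi_S$. Since $1<L_q^\star<U_q$ on $\chi$, the hypothesis of Lemma 1 holds for all small $\varepsilon>0$. Its two conclusions are the last term of (8) and equation (9).

Finally, $K\pi_q\le\Lambda K_T$ gives $\pi_q/U_q=\Lambda/K$, and (10) follows. ∎

**Remark 1.** Equation (8), with its third term written as (10), is [3, Theorem 1]. Equation (9) is [3, Lemma 3], with a misprint in the denominator corrected. There too, the three sets are defined by the optimal allocation.

In [3], the form (10) is stated without a condition. However, $\pi_q/U_q=\max\{\pi_q/K_T,\Lambda/K\}$, so (10) is strictly too small whenever our condition fails. Section VI gives such an instance. Theorem 1 therefore contains every case in which the printed formula is true, and supplies the correct value in the others. The condition always holds when $K\le\Lambda K_T$, as in both numerical scenarios of [3].

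### C. Relation to multiplier methods

The proof in [3] uses a Hessian computation, a Lagrangian with $2Q-1$ multipliers, the KKT theorem, and an elimination between two summed stationarity equations. The treatments in [9], [10] also rest on the KKT theorem.

The shortest earlier route that we know keeps a single multiplier [11], [12]. To reach (8) by that route, one must:

1. minimize each penalized term on $[1,U_q]$, distinguishing three regimes;
2. show that some multiplier makes the cache constraint tight, or that the constraint is slack;
3. deduce optimality for the constrained problem;
4. solve for the multiplier and substitute it into the delay.

The existence of a minimizer, together with (6) and (7), replaces these four steps. The square in (8) comes directly from Cauchy–Schwarz. The indices in $\phi$ and $\psi$ are never varied, so no optimality condition is needed for them.

Multiplier methods also locate the three sets. That is not part of [3, Theorem 1], but it too follows from Lemma 1, as we show next.

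## V. Performance Analysis

Neither result of this section is used in the proof of Theorem 1. The first recovers the known rule for computing the minimizer (cf. [9], [10], [12]).

**Corollary 1.** *Let Problem 1 be feasible, and put*
$$\ell_q(t)\triangleq\min\Big\{U_q,\ \max\big\{1,\ t\sqrt{\pi_q/m_q}\big\}\Big\}.$$
*If $\sum_{q\in I}m_qU_q\le LN-n_1$, then $L_q^\star=U_q$ for all $q\in I$. Otherwise the equation*
$$\sum_{q\in I}m_q\ell_q(t)=LN-n_1\tag{11}$$
*has a solution $t>0$, and every solution satisfies $L^\star_q=\ell_q(t)$ for all $q\in I$.*

*Proof.* See the Appendix. ∎

The second concerns the performance bound of [3, Section V]. That bound is derived there from the optimized delay and its monotonicity in $Q$. It is enough to apply Cauchy–Schwarz to individual files.

**Corollary 2.** *For every feasible instance with $Q\ge2$,*
$$T^\star(Q,\mathbf n)\ge n_1+c\,\frac{\big(\sum_{n>n_1}\sqrt{p_n}\big)^2}{LN-n_1}.$$
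*In particular, for Zipf popularity and $n_1=0$,*
$$T^\star(Q,\mathbf n)\ge\frac{c}{LN}\,\frac{\big(\sum_{n=1}^Nn^{-\alpha/2}\big)^2}{\sum_{n=1}^Nn^{-\alpha}}.\tag{12}$$

*Proof.* Let $x_n$ be the redundancy of file $n$ under $\mathbf L^\star$. By (1) and (2),
$$\Big(\sum_{n>n_1}\sqrt{p_n}\Big)^2\le\Big(\sum_{n>n_1}\frac{p_n}{x_n}\Big)\Big(\sum_{n>n_1}x_n\Big)\le\frac{T^\star(Q,\mathbf n)-n_1}{c}\,(LN-n_1).\qquad∎$$

**Remark 2.** Inequality (12) is the bound of [3]. The restriction $n_1=0$, which is not stated there, cannot be dropped. Broadcasting the whole library takes time $N$ for every $K$, whereas the right-hand side of (12) grows linearly in $K$.

## VI. Numerical Evaluation

**Example 1.** Take $N=3$ and $\alpha=1$, so that $(p_1,p_2,p_3)=(6,3,2)/11$. Let
$$K=44,\qquad\Lambda=2,\qquad\gamma=\tfrac12,\qquad K_T=6,\qquad\gamma_T=\tfrac56,\qquad\mathbf n=(0,1,3).$$
Then $c=11$, $L=5$ and $U_2=U_3=6$. Problem 1 asks to minimize $6/L_2+5/L_3$ subject to $L_2+2L_3\le15$ and $L_2,L_3\in[1,6]$.

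Choose $t$ with $t\sqrt{\pi_3/m_3}=9/2$. Then $t\sqrt{\pi_2/m_2}=\frac92\sqrt{12/5}>6$, so (11) holds and $(L_2^\star,L_3^\star)=(6,9/2)$. Thus $\psi=\{2\}$ and $\chi=\{3\}$, and (8) gives
$$T^\star=1+\frac{10}{9}=\frac{19}{9}.$$

Here $K\pi_2=24>12=\Lambda K_T$. Using (10) regardless would give $\frac12+\frac{10}9=\frac{29}{18}$. No allocation achieves this value, since $L_2,L_3\le6$ already forces a delay of at least $\frac{33}{18}$.

## VII. Final Remarks and Conclusions

For every feasible segmentation, the optimized delay and the optimal real-valued redundancies follow from the chain (7). The proof uses only the positivity of $\pi_q$ and $m_q$, so it also applies to sub-libraries that do not consist of consecutive files. We have not addressed the search over $Q$ and $\mathbf n$, or the loss from implementing non-integer redundancies. Both are treated separately in [3].

## Appendix: Proof of Corollary 1

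The delay is strictly decreasing in each $L_q$, which settles the first case. In the second case, some $L^\star_q$ is below $U_q$. Hence (2) is tight, since otherwise that redundancy could be raised.

Put $\rho_q\triangleq L^\star_q\sqrt{m_q/\pi_q}$. Let $t\triangleq\min\{\rho_q:L^\star_q<U_q\}$, and let $a$ be an index attaining this minimum.

Suppose that some index $b$ has $L_b^\star>1$ and $\rho_b>t$, and take $A=\{a,b\}$. As (2) is tight,
$$R=\rho_a\sqrt{\pi_am_a}+\rho_b\sqrt{\pi_bm_b},$$
so $\rho_a<R/S<\rho_b$. This means that $y_a>L^\star_a$ and $y_b<L^\star_b$. Since $L_a^\star<U_a$ and $L^\star_b>1$, the hypothesis of Lemma 1 holds for small $\varepsilon$. The lemma gives $y_a=L_a^\star$, a contradiction.

Therefore, for every $q\in I$,
$$L^\star_q<U_q\ \Rightarrow\ L^\star_q\ge t\sqrt{\pi_q/m_q},\qquad\qquad L^\star_q>1\ \Rightarrow\ L^\star_q\le t\sqrt{\pi_q/m_q}.$$
These implications say that $L_q^\star$ is the point of $[1,U_q]$ nearest to $t\sqrt{\pi_q/m_q}$, which is $\ell_q(t)$. Hence $t$ solves (11).

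Finally, each $\ell_q$ is nondecreasing and each $m_q$ is positive. Two solutions of (11) must therefore give the same value to every $\ell_q$. ∎

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, pp. 2856–2867, 2014.

[2] E. Lampiris and P. Elia, "Adding transmitters dramatically boosts coded-caching gains for finite file sizes," *IEEE J. Sel. Areas Commun.*, vol. 36, no. 6, 2018. arXiv:1802.03389.

[3] E. Lampiris, B. Serbetci, T. Spyropoulos, G. Caire, and P. Elia, "Multi-transmitter coded caching networks with transmitter-side knowledge of file popularity," arXiv:2103.11623, March 2021. A later version appeared in *IEEE/ACM Trans. Netw.*, 2022.

[4] A. A. Tschuprow, "On the mathematical expectation of the moments of frequency distributions in the case of correlated observations," *Metron*, vol. 2, pp. 461–493, 1923.

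[5] J. Neyman, "On the two different aspects of the representative method," *J. Roy. Statist. Soc.*, vol. 97, pp. 558–625, 1934.

[6] A. Stuart, "A simple presentation of optimum sampling results," *J. Roy. Statist. Soc. Ser. B*, vol. 16, pp. 239–241, 1954.

[7] E. Cohen and S. Shenker, "Replication strategies in unstructured peer-to-peer networks," in *Proc. ACM SIGCOMM*, 2002.

[8] J. Hachem, N. Karamchandani, and S. Diggavi, "Coded caching for multi-level popularity and access," arXiv:1404.6563.

[9] R. T. Münnich, E. W. Sachs, and M. Wagner, "Numerical solution of optimal allocation problems in stratified sampling under box constraints," *AStA Adv. Stat. Anal.*, vol. 96, pp. 435–450, 2012.

[10] J. Wesołowski, R. Wieczorkowski, and W. Wójciak, "Recursive Neyman algorithm for optimum sample allocation under box constraints on sample sizes in strata," arXiv:2304.07034.

[11] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Oper. Res.*, vol. 11, no. 3, pp. 399–417, 1963.

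[12] M. Patriksson and C. Strömberg, "Algorithms for the continuous nonlinear resource allocation problem—new implementations and numerical studies," arXiv:1501.07035.

[13] T. Wright, "A simple method of exact optimal sample allocation under stratification with any mixed constraint patterns," U.S. Census Bureau Research Report Series, Statistics #2014-07, 2014.

[14] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.
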